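# Optimal Robust Estimation of the Unseen from Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy and the sorted probabilities of a $k$-symbol distribution can be estimated from about $k/\log k$ samples, too few to see most of the symbols. We ask whether this remains possible when the samples arrive in $m$ batches of size $n$, a fraction $\beta$ of which are adversarial. Existing robust estimators learn the whole distribution and need order $k$ samples.

We determine the minimax error for the sorted distribution throughout the sublinear regime: the factor $\log k$ becomes $\log(n/\beta)$. In polynomial time it becomes $\log(1/\beta)\log k/\log m$. We give a linear program that attains this rate and show, unless there are very few batches, that a better rate would break a sparse learning-parity-with-noise assumption. Corresponding bounds hold for entropy.

## 1 Introduction

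### 1.1 Motivation

Learning a distribution over $k$ symbols takes order $k$ samples. Many questions, such as the size of a vocabulary or the diversity of a population, depend only on the multiset of probabilities. Valiant and Valiant [VV11] showed that these need only order $k/\log k$ samples.

The estimators behind this saving are delicate. They count the symbols seen once, twice, and so on, and combine the counts with large coefficients of alternating sign. A few well-placed samples can ruin them.

Batches offer a possible remedy. Suppose each source supplies $n$ samples and a fraction $\beta$ of the sources are adversarial. Qiao and Valiant [QV18] showed that the damage to the learned distribution can then be held to order $\beta/\sqrt n$. Jain and Orlitsky [JO20a] nearly attained this bound in polynomial time, with no more samples than clean data would require. For learning, robustness is therefore almost free.

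These results are silent when there are fewer samples than symbols. Can the unseen still be estimated, and can it be done efficiently? The two questions have different answers. For constant $\beta$, the numbers of samples needed to estimate the sorted distribution to a small constant error are as follows.

| Setting | Order of samples |
|---|---|
| Clean data [VV11] | $k/\log k$ |
| Adversarial batches, sorting the estimate of [JO20a] | $k$ |
| Adversarial batches, best estimator | $k/\log n$ |
| Adversarial batches, best polynomial-time estimator | $k\log m/\log k$ |

The last two rows are new, and the lower bound in the last row is conditional. Batches of size $k^{0.01}$ thus restore the entire saving, even if 40% of them are adversarial. An efficient estimator, however, pays a factor logarithmic in the number of sources. With $k^{0.01}$ sources it saves nothing.

### 1.2 Problem Formulation

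Let $p$ be an unknown distribution over $[k]$. A collection $G$ of $(1-\beta)m$ *good batches* is drawn, each with $n$ independent samples from $p$. An adversary who knows $p$ and these samples adds $\beta m$ arbitrary batches of size $n$. The estimator receives the resulting collection $B$ in random order. This is the model of [JO20a] with identically distributed good batches.

We take $\beta\le0.4$, with $\beta m$ a positive integer. The total number of samples is $N=nm$. We assume that $k$ exceeds an absolute constant and that
$$\sqrt k\le N\le k .$$
The lower restriction is harmless, since below it even clean samples leave a constant error.

Let $p^\downarrow$ list the probabilities in decreasing order. An estimator has *shape error* $\varepsilon$ if, for every $p$ and every adversary, its output $\hat p\in\mathbb R_+^k$ satisfies $\|\hat p-p^\downarrow\|_1\le\varepsilon$ with probability at least $0.9$. *Entropy error* is defined in the same way for $H(p)=\sum_i p_i\ln(1/p_i)$.

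A shape estimate gives the same error for every symmetric property that is $1$-Lipschitz in $L_1$. Examples are the distance to uniformity and, when all nonzero probabilities are at least $1/k$, the support size divided by $k$.

### 1.3 Result Summary

Define
$$L_{\rm stat}=\ln\frac n\beta,\qquad L_{\rm poly}=\ln\frac1\beta\cdot\frac{\ln N}{\ln m},\qquad \rho(L)=\min\Big\{1,\frac k{NL}\Big\}.$$
Since $\beta\ge1/m$, we have $L_{\rm poly}\le L_{\rm stat}\le\ln N$.

**Theorem 1.** *Let $L=L_{\rm stat}$.*

*(a) An estimator running in time $4^m\,\mathrm{poly}(k)$ has shape error $O(\sqrt{\rho(L)})$ and entropy error $O\big(\frac k{NL}+e^{-cL}\ln k\big)$.*

*(b) Every estimator has shape error $\Omega(\sqrt{\rho(L)})$ and entropy error $\Omega(\rho(L))$.*

**Theorem 2.** *An estimator running in time $\mathrm{poly}(k)$ satisfies both error bounds of Theorem 1(a) with $L=L_{\rm poly}$.*

The matching lower bound rests on *sparse learning parity with noise* (LPN). Let $q$ be prime and let $\sigma\in\mathbb F_q^d$ be a secret. An *equation* consists of independent uniform indices $b_1,\dots,b_t\in[d]$, independent uniform nonzero coefficients $a_1,\dots,a_t$, and a value $y$. In the *planted* case, $y=\sum_i a_i\sigma_{b_i}$ with probability $1/2$, and $y$ is uniform otherwise. In the *null* case, $y$ is always uniform.

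**Assumption (sparse LPN).** There are constants $c_0,t_0>0$ such that the following holds for all large $d$, all primes $q\le d$, and all $t_0\le t\le d^{1/4}$. No randomized circuit of size $d^{c_0t}$, given independent equations, distinguishes the null case from the planted case with a uniform secret with advantage $1/2$.

Assumptions of this kind go back to [Fei02, Ale03] and are used over general fields in cryptography [DIJL23]. We draw indices with replacement, as in [AOW15]. For constant $t$ and $q$, the usual conjecture is stronger: it excludes every polynomial-time algorithm up to nearly $d^{t/2}$ equations. Evidence includes sum-of-squares lower bounds [KMOW17] and, for growing $t$, reductions from dense problems [BBTV25]. Only constant $t$ and $q$ are needed when $\beta$ is constant and $m\ge k^{\Omega(1)}$.

**Theorem 3.** *Under the assumption, every polynomial-time estimator has a constant $c>0$ such that, for all large $k$ and all $m\ge\ln^4N$, its shape error is at least $c\sqrt{\rho(L_{\rm poly})}$ and its entropy error is at least $c\,\rho(L_{\rm poly})$.*

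The bounds for shape match up to constants. Those for entropy match when $L\ge C\ln\ln k$ and $N\ge k/L$. Some lower bound on $m$ is needed in Theorem 3, because the estimator of Theorem 1 is efficient when $m=O(\ln N)$.

For one basic property, the gap separates a polynomially small error from a constant one. Let $U_p(j)$ be the expected number of distinct symbols in $j$ samples from $p$.

**Corollary 4.** *Fix $\beta$, and let $m=n$ and $k=N$. With probability $0.99$, all the values $U_p(j)/N$ with $j\le N/5$ can be estimated to within $O(n^{-1/2})$. Under the assumption, no polynomial-time algorithm estimates them to within $o(1)$ with that probability.*

### 1.4 Comparison to Recent Results and Techniques

For clean data, the rate $\sqrt{k/(N\ln N)}$ for the sorted distribution is due to Han, Jiao and Weissman [HJW18]. The leading term $k/(N\ln N)$ for entropy is determined in [JVHW15, WY16]. Our bounds reduce to these when there is a single adversarial batch.

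Work on adversarial batches has concentrated on learning, for general distributions [QV18, JO20a] and structured ones [CLM20, JO20b, JO21]. We know of no earlier sublinear estimator of the entropy or sorted distribution in this model. The closest hardness result is the statistical-query bound of Kamath et al. [KMM+26]. It concerns a factor $\sqrt{\ln(1/\beta)}$ in the learning error, in a model where good batches may be replaced. Our adversary only adds batches, and the gap is unbounded at a fixed $\beta$.

Several ingredients are borrowed. Polynomial approximation and moment-matching priors are the standard tools for clean data [VV11, JVHW15, WY16, HJW18]. Our exponential-time estimator uses the overlap argument behind resilience [SCV18]. Our linear program is a Sherali–Adams relaxation [SA90], analyzed by turning an identifiability proof into a low-degree one, as in [HL18, KSS18]. The main new steps are the certificate in Section 2.1 and the construction in Lemma 9, which yields both lower bounds.

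### 1.5 Other Related Work

Extrapolating the number of distinct symbols goes back to Good and Toulmin [GT56], and its limits were found in [OSW16]. Low-sensitivity estimators of the unseen were used for privacy in [AKSZ18]. Testing and learning with individually corrupted samples were studied in [ASZ21]. Our view of batches as the vertices of a hypergraph is related to estimation for random graphs with corrupted vertices [AJK+22].

### 1.6 Preliminaries

Unless stated otherwise, $c$ and $C$ denote positive absolute constants. We write $(x)_r=x(x-1)\cdots(x-r+1)$, and set
$$g=(1-\beta)m,\qquad a=(1-2\beta)m\ge m/5 .$$
Any $g$ batches include at least $a$ good ones. The *accumulation curve*
$$U_p(j)=\sum_i\big(1-(1-p_i)^j\big)$$
is $1$-Lipschitz in $j$. Besides McDiarmid's inequality, we use three published results.

- **(F1)** [JO20a, Corollary 2] Suppose there are $m'\ge Ck'$ batches of size $n'$ over $k'$ symbols, of which a fraction $\beta\le0.4$ are adversarial. A polynomial-time estimator has $L_1$ error $O\big(\beta\sqrt{\ln(1/\beta)/n'}+\sqrt{k'/(n'm')}\big)$ with probability $1-O(e^{-k'})$.
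- **(F2)** On $[0,1]$, polynomials of degree $D$ approximate $v\ln v$ uniformly to within $O(D^{-2})$; see [WY16]. By Jackson's theorem, the same holds for any fixed $C^2$ function.
- **(F3)** [DF80] Draw $j$ balls from an urn of $d$ balls in two colors. The color sequences obtained with and without replacement are within total variation distance $2j/d$.

### 1.7 Organization of the Paper

Section 2 develops the estimators, and Section 3 proves the lower bounds. The appendices contain the remaining proofs.

## 2 Algorithm and its Analysis

With fewer samples than symbols, the filter of [JO20a] has too many subsets of the alphabet to control. We instead estimate the accumulation curve, without trying to identify the adversarial batches.

A *curve estimator has accuracy $\delta$* if, for every distribution on any finite alphabet and every adversary, with probability at least $1-1/N$,
$$|\hat U(j)-U_p(j)|\le\delta N\quad\text{for all }j\le N/5 .$$
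The next lemma converts accuracy $\delta$ into a saving of order $\ln(1/\delta)$. It is proved in Appendix A.

**Lemma 5.** *There is a constant $D_0$ with the following property. Let $D$ be an integer with $D_0\le D\le L_{\rm stat}$, and suppose a curve estimator has accuracy $e^{-4D}$. With $\mathrm{poly}(k)$ additional time:*

*(a) one call gives shape error $O(\sqrt{\rho(D)})$, even if the call succeeds only with probability $0.99$;*

*(b) $O(\ln N)$ calls give entropy error $O\big(\frac k{ND}+e^{-D}\ln k\big)$.*

We start with two simple curve estimators. The *pooled estimator* concatenates the batches and counts the distinct symbols among the first $j$ samples.

For the second, let $d_s(A)$ be the number of distinct symbols among the first $s$ samples of the batches in $A$. The *max–min estimator* is
$$\hat U(as)=\max_{S\subseteq B,\ |S|=g}\ \ \min_{A\subseteq S,\ |A|=a}d_s(A),\qquad 0\le s\le n. \tag{1}$$
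Here and in Section 2.1, other values of $j$ are rounded down to a multiple of $a$. This costs at most $a\le N/n$.

**Lemma 6.** *The pooled estimator has accuracy $\beta+O(N^{-1/3})$. The max–min estimator has accuracy $O(n^{-1/2}+N^{-1/3})$.*

*Proof.* Changing one sample changes a count of distinct symbols by at most one. For the pooled estimator, replace the $\beta N$ adversarial samples by fresh samples from $p$. Then apply McDiarmid's inequality and a union bound over $j$.

For the max–min estimator, let $\Delta=\sqrt{N(m+2\ln N)}$. With probability at least $1-1/N$, we have $|d_s(A)-U_p(as)|\le\Delta$ for all $s$ and all $a$-subsets $A$ of $G$. The choice $S=G$ shows that (1) is at least $U_p(as)-\Delta$. For any $S$, a choice of $A\subseteq S\cap G$ shows that the minimum is at most $U_p(as)+\Delta$. ∎

Computing (1) by enumeration takes exponential time. Section 2.1 replaces it by a linear program with the following guarantee.

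**Lemma 7.** *If $1\le t\le a$ and $m^t\le N^{1/4}$, then Algorithm 1 runs in polynomial time and has accuracy $\big(\frac\beta{1-\beta}\big)^t+O(N^{-1/5})$.*

**Proof of Theorems 1(a) and 2.** Since $N\ge\max\{n,1/\beta\}$, the better estimator in Lemma 6 has accuracy $O(\min\{\beta,1/n\}^{1/3})=O(e^{-L_{\rm stat}/6})$.

For polynomial time, put $t=\lfloor\ln N/(4\ln m)\rfloor$ and consider three cases.

- If $t=0$, then $L_{\rm poly}\le4\ln(1/\beta)$. Use the pooled estimator.
- If $t>a$, then $4^m\le m^{10t}\le N^3$. Both estimators of Lemma 6 are efficient, and we use the better one.
- Otherwise use Lemma 7. Here $\beta/(1-\beta)\le\beta^{0.4}$ and $t\ge\ln N/(8\ln m)$.

In every case the accuracy is $O(e^{-L_{\rm poly}/20})$.

Let $L$ be the relevant one of $L_{\rm stat}$ and $L_{\rm poly}$. If $L$ exceeds a large constant, apply Lemma 5 with $D=\lfloor L/100\rfloor$. Otherwise the output zero satisfies both bounds. ∎

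### 2.1 Efficient Curve Estimation

Fix $s$. For each observed symbol $x$, let $E_x$ be the set of batches whose first $s$ samples contain $x$. Throughout this subsection, $T$ denotes a nonempty set of at most $t$ batches.

There is a short certificate that a candidate $S$ has a large value in (1). Assign each symbol $x$, fractionally, to sets $T\subseteq E_x\cap S$. Suppose every $r$-subset of $S$ receives weight at least $\phi_r$. Each $a$-subset of $S$ meets exactly
$$\gamma_r=\binom gr-\binom{g-a}r$$
of these $r$-subsets, so it contains at least $\sum_{r\le t}\gamma_r\phi_r$ distinct symbols. We relax the search for $S$ and its certificate.

Let $\Omega=\{S\subseteq B:|S|=g\}$. A *pattern of width $w$* is a function on $\Omega$ of the form $\mathbf 1[S\cap W=W']$ with $|W|\le w$. Let $\mathcal C_w$ be the cone of nonnegative combinations of these patterns. A product of members of $\mathcal C_w$ and $\mathcal C_{w'}$ lies in $\mathcal C_{w+w'}$. Write $\mathbf 1_T(S)=\mathbf 1[T\subseteq S]$.

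> **Algorithm 1: Robust Curve Estimator**
>
> For each $s\le n$, output as $\hat U(as)$ the largest integer $V\in[0,N]$ for which the following system is feasible.
>
> The unknowns are linear functionals on the span of $\mathcal C_{3t}$: one called $\mathsf E$, one $\mathsf F_r$ for each $1\le r\le t$, and one $\mathsf Z_{x,T}$ for each $x$ and each $T\subseteq E_x$. We require $\mathsf E[1]=1$ and, for every pattern $f$ of width $2t$:
>
> 1. $\mathsf E[f]\ge0$ and $\mathsf Z_{x,T}[\mathbf 1_Tf]\ge0$;
> 2. $\sum_T\mathsf Z_{x,T}[\mathbf 1_Tf]\le\mathsf E[f]$ for every $x$;
> 3. $\sum_x\mathsf Z_{x,T}[\mathbf 1_Tf]\ge\mathsf F_{|T|}[\mathbf 1_Tf]$ for every $T\subseteq B$;
> 4. $\sum_r\gamma_r\mathsf F_r[f]\ge V\,\mathsf E[f]$.

By linearity, the constraints hold for all $f\in\mathcal C_{2t}$. The value $V=0$ is always feasible.

There are $m^{O(t)}=\mathrm{poly}(N)$ patterns of width $3t$. Each functional can be written as an inner product over $\Omega$ with an unknown linear combination of them. The inner product of two patterns is zero or a binomial coefficient. The system is therefore an explicit linear program of polynomial size.

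**Proof of Lemma 7.** *A condition on the good batches.* For each $x$, choose a uniform subset of $E_x\cap G$ of size $\min\{t,|E_x\cap G|\}$. Let $z_{x,T}$ be the probability that it equals $T$, and let $Y_T=\sum_xz_{x,T}$. For $T\subseteq G$, the expectation of $Y_T$ depends only on $r=|T|$. Call it $\phi_r$.

Changing one sample changes $Y_T$ by at most $2$. Hence, with probability at least $1-1/N$,
$$|Y_T-\phi_{|T|}|\le\Delta:=3\sqrt{N\ln N}\qquad\text{for all }s\text{ and all }T\subseteq G. \tag{2}$$
We assume (2) from now on. Define
$$V_0=\sum_{r\le t}\gamma_r\phi_r,\qquad V_1=V_0+\binom{g-a}t\phi_t .$$
For a fixed $a$-subset $A$ of $G$,
$$\sum_{T\cap A\ne\emptyset}Y_T\ \le\ d_s(A)\ \le\sum_{T\cap A\ne\emptyset}Y_T+\sum_{|T|=t,\ T\cap A=\emptyset}Y_T .$$
Taking expectations gives $V_0\le U_p(as)\le V_1$.

The quantity $\binom gt\phi_t$ is an expected number of symbols, so it is at most $N$. Thus $V_1-V_0\le N(\beta/(1-\beta))^t$. Since $m^t\Delta=O(N^{4/5})$ and $n\ge N^{3/4}$, it remains to show that the output lies between $V_0-m^t\Delta-1$ and $V_1+m^t\Delta$.

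*The output is not too small.* Set
$$\mathsf E[f]=f(G),\qquad \mathsf Z_{x,T}[f]=z_{x,T}f(G),\qquad \mathsf F_r[f]=(\phi_r-\Delta)f(G).$$
By (2), and because $\sum_r\gamma_r\le m^t$, this is feasible for every $V\le V_0-m^t\Delta$.

*The output is not too large.* Take any feasible solution. In Lemma 6 we chose $A$ inside $S\cap G$. We now carry out that choice within the cones.

Let $y(S)$ be the number of adversarial batches outside $S$, so that $|S\cap G|=a+y$. Let $A$ be a uniform $a$-subset of $S\cap G$. It misses a given $j$-subset of $S\cap G$ with probability $(y)_j/(a+y)_j$. To clear the denominators, define
$$h=(a+y)_t,\qquad h_j=h-(y)_j\,(a+y-j)_{t-j}\quad(0\le j\le t).$$
Then $h_j/h$ is the probability that $A$ meets the given $j$-subset.

The function $(y)_j$ counts ordered $j$-tuples of distinct adversarial batches outside $S$, so it lies in $\mathcal C_j$. Each factor $a-i+y$ with $i<t$ lies in $\mathcal C_1$ and has constant term at least $1$. Moreover,
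$$h_0=0,\qquad h_{j+1}-h_j=a\,(y)_j\,(a+y-j-1)_{t-j-1},\qquad h-h_t=(y)_t .$$
It follows that
$$h-1,\quad h_j,\quad h-h_j,\quad h_{j'}-h_j\ \ (j'\ge j)\qquad\text{all lie in }\mathcal C_t. \tag{3}$$

For $W\subseteq G$ with $|W|\le t$, let $H_W(S)=h_{|W\cap S|}(S)$. This function lies in $\mathcal C_{2t}$. The set $A$ meets exactly $\gamma_r$ of the $r$-subsets of $S$, and exactly $\gamma_r$ of the $r$-subsets of $G$. Averaging over $A$ gives two identities of functions on $\Omega$:
$$\sum_{T\subseteq B,\ |T|=r}\mathbf 1_T\,h_{|T\cap G|}=\gamma_rh,\qquad\sum_{W\subseteq G,\ |W|=r}H_W=\gamma_rh. \tag{4}$$
Constraint 4, the first identity, and constraint 3 give
$$V\,\mathsf E[h]\le\sum_r\gamma_r\mathsf F_r[h]=\sum_T\mathsf F_{|T|}\big[\mathbf 1_Th_{|T\cap G|}\big]\le\sum_x\sum_{T\subseteq E_x}\mathsf Z_{x,T}\big[\mathbf 1_Th_{|T\cap G|}\big]. \tag{5}$$

Fix $x$ and let $W=E_x\cap G$. If $|W|\ge t$, then (3) and constraints 1 and 2 bound the inner sum by $\mathsf E[h]$. If $|W|<t$, then for each $T\subseteq E_x$,
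$$\mathbf 1_T\big(H_W-h_{|T\cap G|}\big)=\mathbf 1_T\sum_{T\cap G\subseteq W'\subseteq W}\mathbf 1[S\cap W=W']\,\big(h_{|W'|}-h_{|T\cap G|}\big).$$
The sum on the right lies in $\mathcal C_{2t}$. Constraints 1 and 2 therefore bound the inner sum in (5) by $\mathsf E[H_W]$, which is zero when $W$ is empty.

Exactly $Y_W$ symbols have $E_x\cap G=W$ when $1\le|W|<t$. Exactly $\sum_{|T|=t}Y_T$ symbols have $|E_x\cap G|\ge t$. By (2) and the second identity in (4),
$$V\,\mathsf E[h]\le\Big(\sum_{r<t}\gamma_r(\phi_r+\Delta)+\binom gt(\phi_t+\Delta)\Big)\mathsf E[h]\le(V_1+m^t\Delta)\,\mathsf E[h].$$
Since $\mathsf E[h]\ge1$ by (3), the proof is complete. ∎

## 3 Lower Bounds

We use LPN equations to generate batches. In the null case, the batches are clean samples from one distribution. In the planted case, those indexed by nonzero coordinates of the secret are clean samples from a distribution of a different shape.

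Call the elements of $[d]$ *nodes*. They will become the batches. A symbol of *rate* $\lambda$ produces a list of $\mathrm{Poi}(\lambda)$ independent uniform nodes, which records where it occurs. For a finite measure $\Pi$ on $[0,\infty)$, an *honest $\Pi$-sample* draws rates from a Poisson process of intensity $\Pi$ and produces one list for each rate.

The first lemma supplies two laws for the rates. It is proved in Appendix B.

**Lemma 8.** *Let $D\ge3$ be an integer, let $\Lambda=D/24$, and let $j_0\in[0,D]$ be an even integer. There are finitely supported probability measures $\pi_0,\pi_1$ on $[0,\Lambda]$ such that:*

*(a) their moments of orders $1,\dots,D$ agree, and their mean is at most $C(j_0+1)^2/D$;*

*(b) $\int f\,d\pi_1\ge c(j_0+1)/D$, where $f$ is the distance to the set $\{0\}\cup\operatorname{supp}\pi_0\cup[2\Lambda,\infty)$;*

*(c) if $j_0=0$, then $\int\lambda\ln\lambda\,d(\pi_0-\pi_1)\ge c/D$.*

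A secret $\sigma$ is *balanced* if it has exactly $d/q$ zeros. A node $b$ is *bad* if $\sigma_b=0$, and *good* otherwise. The *restriction* of a collection of lists is obtained by deleting the bad nodes, forgetting the order within each list, and discarding empty lists.

**Lemma 9.** *Let $\pi_0,\pi_1$ be as in Lemma 8, with $D\ge4t\ln q$. For $K>0$, put*
$$K'=2e^{-D/4}K,\qquad \Pi_i=K\pi_i+K'\delta_{2\Lambda}.$$
*There is a procedure that turns $\mathrm{Poi}(2K')$ equations into a collection of lists with two properties. In the null case, the collection is an honest $\Pi_0$-sample. In the planted case, for every balanced secret, its restriction has exactly the law of the restriction of an honest $\Pi_1$-sample.*

*Proof.* Let $\nu_j=\int\lambda^j\,d(\pi_1-\pi_0)$. Then $\nu_j=0$ for $j\le D$, and $|\nu_j|\le\Lambda^j$. Since $t\le D$, we can define coefficients $\alpha_r$ by
$$K\int e^{\lambda(u-1)}\,d(\pi_1-\pi_0)=K\sum_{j>D}\frac{\nu_j}{j!}(u-1)^j=(1-u)^t\sum_{r\ge t}\alpha_ru^{r-t}. \tag{6}$$
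Let $P_r=\Pr[\mathrm{Poi}(2\Lambda)=r]$. Using $\binom{j-t}{r-t}\le\binom jr$,
$$|\alpha_r|\le K2^{-D}\sum_j\frac{(2\Lambda)^j}{j!}\binom jr=K2^{-D}e^{4\Lambda}P_r\le Ke^{-D/2}P_r .$$
Hence $\tau_r=2(q-1)^t\alpha_r/(K'P_r)$ satisfies $|\tau_r|\le q^te^{-D/4}\le1$. Set $\tau_r=0$ for $r<t$. Define $\chi$ on $\mathbb F_q$ by $\chi(0)=1$ and $\chi(y)=-1/(q-1)$ for $y\ne0$.

The procedure starts from an honest $K\pi_0$-sample. For each equation, with value $y$, it does the following.

1. Draw $r\sim\mathrm{Poi}(2\Lambda)$.
2. If $r\ge t$, list the $t$ indices of the equation and $r-t$ fresh uniform nodes. Otherwise list $r$ fresh uniform nodes.
3. Add the list to the collection with probability $\frac12(1+\tau_r\chi(y))$.

In the null case, $\chi(y)$ has mean zero and is independent of the list. The added lists then form an honest $K'\delta_{2\Lambda}$-sample, as required.

For the planted case, write $\chi(y)=\frac1{q-1}\sum_{v\ne0}e^{2\pi ivy/q}$. Averaging over the coefficients and the noise gives
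$$\mathbb E[\chi(y)\mid b_1,\dots,b_t]=\tfrac12\prod_{i\le t}\chi(\sigma_{b_i}).$$
The lists form a Poisson process, of some intensity $I$, and so does their restriction. It suffices to identify the intensity of the restriction.

Introduce a variable $z_b$ for each good node, and set $z_b=1$ for bad nodes. The intensity of each nonempty restricted list is the coefficient of the corresponding monomial in
$$\Psi(z)=\int\Big(\prod_{b\in e}z_b-1\Big)\,dI(e).$$
Put $u=\frac1d\sum_bz_b$. An honest $\Pi$-sample has $\Psi=\int(e^{\lambda(u-1)}-1)\,d\Pi$. Because the secret is balanced,
$$\frac1d\sum_b\chi(\sigma_b)=0,\qquad\frac1d\sum_b\chi(\sigma_b)z_b=\frac1d\sum_b\chi(\sigma_b)(z_b-1)=\frac{1-u}{q-1}.$$
Our collection therefore has
$$\Psi=\int\big(e^{\lambda(u-1)}-1\big)\,d\Pi_0+\frac{K'}2\Big(\frac{1-u}{q-1}\Big)^t\sum_{r\ge t}P_r\tau_ru^{r-t}.$$
By (6) and the choice of $\tau_r$, this equals $\int(e^{\lambda(u-1)}-1)\,d\Pi_1$. ∎

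Converting the lists into batches of size exactly $n$ gives the following reduction. The details are in Appendix B.

**Lemma 10.** *Let $q\in[2/\beta,4/\beta]$ be prime, let $d=q\beta m$ and $t\ge2$, and let $D$ be an integer with $4t\ln q\le D\le\ln^2N$. Suppose an estimator has shape error $c\sqrt{\rho(D)}$ or entropy error $c\rho(D)$, for a small absolute constant $c$.*

*Then there is a test that accepts with probability at most $0.2$ in the null case, and at least $0.8$ in the planted case for every balanced secret. It reads a Poisson number of equations with mean at most $Ne^{-D/5}$, runs the estimator once, and does $\mathrm{poly}(N)$ other work.*

**Proof of Theorem 1(b).** Take $t=2$ and $D=\lceil8\ln q+5\ln(100n)\rceil=O(L_{\rm stat})$. The test of Lemma 10 would then read at most $d/100$ equations on average. We show that so few equations cannot reveal a uniformly random balanced secret.

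View the equations as edges of a multigraph on $[d]$. The expected number of cycles of length $\ell\ge1$ is at most $0.02^\ell$. So the multigraph is a forest except with probability $0.03$.

By (F3), replacing the secret by a uniform one on the nodes that are touched costs at most $0.04$ in total variation. In a forest, the linear forms of the equations are linearly independent, as one sees by removing leaves. Under a uniform secret their values are therefore independent and uniform.

The two cases are thus within total variation distance $0.07$, and the test cannot exist. Since $\rho(D)=\Omega(\rho(L_{\rm stat}))$, the bounds follow. ∎

**Proof of Theorem 3.** We first turn the test of Lemma 10 into a distinguisher for a uniform secret. Adding $\sum_ia_i\sigma'_{b_i}$ to each value $y$ changes the secret to $\sigma+\sigma'$ and preserves the null case. For uniform $\sigma'$, the new secret is balanced with probability at least $1/(d+1)$, because $d/q$ is the mode of its number of zeros.

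Try $10d$ independent shifts. For each, take the majority of $O(\ln d)$ runs on fresh equations, and accept if any majority accepts. This has advantage above $1/2$.

If the estimator runs in polynomial time, the distinguisher is a circuit of size $N^A$, where $A$ depends only on the estimator. Choose
$$t=\max\Big\{2,\lceil t_0\rceil,\Big\lceil\frac{A\ln N}{c_0\ln m}\Big\rceil\Big\},\qquad D=\lceil4t\ln q\rceil=O_A(L_{\rm poly}).$$
For large $N$ and $m\ge\ln^4N$, we have $t\le d^{1/4}$, $D\le\ln^2N$, and $N^A\le d^{c_0t}$. An estimator with the error stated in Lemma 10 would therefore contradict the assumption. ∎

**Proof of Corollary 4.** The first claim follows from Lemma 6. For the second, $L_{\rm poly}$ is constant while $L_{\rm stat}\to\infty$. By Lemma 5(a), an efficient curve estimator with accuracy $o(1)$ would give shape error $o(1)$. This contradicts Theorem 3. ∎

## A Proof of Lemma 5

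### A.1 Polynomial Statistics from the Curve

Put $\mu=N/(100D)$ and $u_i=1/(1+\mu p_i)$. Since $D_0\le D\le\ln N$, we may assume $\mu\ge1$.

Let $J_r$ be a sum of $r$ independent geometric variables on $\{0,1,\dots\}$, each of mean $\mu$. Then $\mathbb Ez^{J_r}=(1+\mu-\mu z)^{-r}$, so
$$\mathbb E\,U_p(J_r)=k-\sum_iu_i^r. \tag{7}$$
We estimate this by $\mathbb E\,\hat U(\min\{J_r,j^*\})$, where $j^*=\lfloor N/5\rfloor\ge N/6$.

For $z=1+1/(2\mu)$ we have $\ln z\ge1/(3\mu)$ and $x_+\le z^x/\ln z$. For $r\le D$, the truncation therefore costs at most
$$\mathbb E(J_r-j^*)_+\le3\mu\,2^De^{-j^*/(3\mu)}\le Ne^{-4D}.$$
Thus (7) is estimated to within $2Ne^{-4D}$. By stochastic domination, the same holds when $\mu$ is replaced by a smaller mean.

Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis are at most $2$ in absolute value. The absolute coefficients of the $j$th shifted Chebyshev polynomial sum to at most $6^j$. So those of $P$ sum to at most $3\cdot6^D$, and
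$$\sum_iP(u_i)\ \text{ is estimated to within }6Ne^{-2D},\text{ simultaneously for all such }P. \tag{8}$$

### A.2 The Shape

We may assume $k\le ND$, since otherwise the output zero suffices. Write $\rho=k/(ND)\in[1/D,1]$, and let $\Gamma_p(x)=|\{i:p_i>x\}|$.

It is enough to estimate $\Gamma_p$ in $L_1[0,\infty)$. Given $\hat\Gamma$, let $\hat p_i$ be the length of the set $\{x:\hat\Gamma(x)>i-\frac12\}$. The same rule applied to $\Gamma_p$ returns $p^\downarrow$. Since $\Gamma_p$ takes integer values,
$$\|\hat p-p^\downarrow\|_1\le2\|\hat\Gamma-\Gamma_p\|_1 .$$
We treat the ranges below and above $x_0=D/\mu$ separately.

**Small probabilities.** Write $u_i=\cos^2(\theta_i/2)$, so that $\mu p_i=\tan^2(\theta_i/2)$. Let $\ell(\theta)=\min\{\tan^2(\theta/2),D\}$.

Let $\xi\in[-\pi,\pi]$ have density proportional to $\big(\sin(\lfloor D/4\rfloor\xi/2)/\sin(\xi/2)\big)^8$. This Jackson kernel is a trigonometric polynomial of degree at most $D$. The density is at most $CD(1+D|\xi|)^{-8}$, so $\mathbb E|\xi|^j\le CD^{-j}$ for $j\le6$.

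For $x<x_0$, the function $\theta\mapsto\Pr[\ell(\theta+\xi)>\mu x]$ is an even trigonometric polynomial of degree at most $D$, with values in $[0,1]$. It is therefore a polynomial in $\cos^2(\theta/2)$ to which (8) applies. So we can estimate
$$\tilde\Gamma(x)=\sum_i\Pr[\ell(\theta_i+\xi)>\mu x]$$
in $L_1[0,x_0]$ to within $6Ne^{-2D}x_0=O(D^2e^{-2D})$. Since $\tilde\Gamma$ is monotone, evaluating only on a grid of mesh $k^{-2}$ adds at most $1/k$.

The smoothing error satisfies
$$\int_0^{x_0}|\tilde\Gamma-\Gamma_p|\le\frac1\mu\sum_i\mathbb E\,|\ell(\theta_i+\xi)-\ell(\theta_i)|. \tag{9}$$
Write $\ell_i=\ell(\theta_i)$. The function $(1+\ell)^{-1/2}$ is $\frac12$-Lipschitz and at least $(1+D)^{-1/2}$. Hence, when $|\xi|\le(1+D)^{-1/2}$, we have $1+\ell\le4(1+\ell_i)$ between $\theta_i$ and $\theta_i+\xi$. As $|(\sqrt\ell)'|\le(1+\ell)/2$, this gives
$$|\ell(\theta_i+\xi)-\ell_i|\le4\sqrt{\ell_i}\,(1+\ell_i)|\xi|+4(1+\ell_i)^2\xi^2 .$$
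Larger values of $|\xi|$ have probability $O(D^{-3})$ by the sixth-moment bound. Using $\ell\le D$, we conclude that
$$\mathbb E\,|\ell(\theta_i+\xi)-\ell_i|\le C\Big(\frac{\sqrt{\ell_i}}D+\frac{\ell_i}{\sqrt D}+\frac1{D^2}\Big).$$
Since $\sum_i\ell_i\le\mu$, Cauchy–Schwarz bounds (9) by $O(\sqrt\rho+D^{-1/2}+\rho)=O(\sqrt\rho)$.

**Large probabilities.** Hash the symbols independently and uniformly into $k'=\lfloor cN/D\rfloor$ cells. Let $p'$ be the induced distribution.

A cell of mass at most $x_0$ contributes nothing to $\int_{x_0}^\infty|\Gamma_{p'}-\Gamma_p|$. A heavier cell contributes at most twice the mass of its symbols other than the largest one.

If a symbol is counted in this way, the other symbols in its cell have mass above $x_0/2$. By Markov's inequality, this has probability at most $2/(k'x_0)=O(1/D)$. So the integral is $O(1/D)$ in expectation, and also with probability $0.99$.

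Split each batch into sub-batches of size $n'=\min\{n,D\}$, discarding remainders. This leaves at least $N/2$ samples in at least $N/(2D)$ sub-batches, of which a fraction $\beta$ are adversarial. For small enough $c$, (F1) estimates $p'$ to within
$$O\big(\sqrt{\beta/n'}+D^{-1/2}\big)=O(D^{-1/2}),$$
where we used $\beta/n\le e^{-D}$. This also estimates $\Gamma_{p'}$ in $L_1$ to within $O(D^{-1/2})$. Combining the two ranges proves part (a).

### A.3 The Entropy

Let $\varphi(v)=v\ln(1/v)/(1-v)$. Direct substitution gives
$$H(p)=\ln\mu+\frac1\mu\sum_i\varphi(1-u_i)-\sum_ip_i\ln(1+\mu p_i).$$
The function $\varphi$ is the sum of $(1+v)v\ln(1/v)$ and a $C^2$ function on $[0,1]$. By (F2) and (8), the middle term is estimated to within
$$O\Big(\frac k{\mu D^2}+\frac{Ne^{-2D}}\mu\Big)=O\Big(\frac k{ND}\Big).$$

For the last term, put $\psi(y)=\sum_ip_i/(1+yp_i)$. Then
$$\sum_ip_i\ln(1+\mu p_i)=\int_0^\mu\frac{1-\psi(y)}y\,dy .$$
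The integrand lies in $[0,1]$, so dropping the range $y<1/N$ costs at most $1/N$.

For any other $y$, choose a power of two $M\ge1$ with $\mu/2<My\le\mu$. Attach to every sample an independent uniform tag from $[M]$, and run the curve estimator on the tagged samples. For the tagged distribution, the quantity (7) with $r=1$ and mean $My$ equals $My\,\psi(y)$. We thus obtain $\psi(y)$ to within $O(De^{-4D})$.

Only $O(\ln N)$ values of $M$ occur, and all these calls succeed with probability $1-O(\ln N/N)$. Integrating on a polynomially fine grid gives error $O(e^{-D}\ln k)$. This proves part (b). ∎

## B Proof of the Other Lemmas

### B.1 Proof of Lemma 8

Let $\theta_j=\pi j/(3D)$ and $x_j=\sin^2(\theta_j/2)$. For $-3D<j\le3D$, define
$$w_j=\Big(\frac{\sin(D\theta_j/2)}{D\sin(\theta_j/2)}\Big)^4,\qquad w_0=1 .$$
Then $w_1\ge(3/\pi)^4$ and $w_j\le(3/j)^4$. Let $J_0$ be a random even index and $J_1$ a random odd index, each drawn with probability proportional to $w_j$. Both have bounded second moments. Both $\Pr[J_0=0]$ and $\Pr[J_1=1]$ are at least a constant $c_2>0$.

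Let $\pi_i$ be the law of $\Lambda x_{j_0+J_i}$.

(a) Every trigonometric polynomial $P$ of degree below $3D$ satisfies
$$\sum_{-3D<j\le3D}(-1)^jP(\theta_j)=0. \tag{10}$$
For $0\le r\le D$, the product $w_jx_{j_0+j}^r$ has degree at most $3D-2$ in $\theta_j$. So the two normalizing constants agree, and so do the moments. The bound on the mean follows from $x_j\le(\pi j/(6D))^2$.

(b) The sequence $x_j$ is even, has period $6D$, and increases on $[0,3D]$. For $j\in\{j_0,j_0+1\}$,
$$x_{j+1}-x_j=\sin\frac\pi{6D}\,\sin\frac{(2j+1)\pi}{6D}\ge\frac{2j_0+1}{9D^2}.$$
Thus $f(\Lambda x_{j_0+1})\ge c(j_0+1)/D$. This point has mass at least $c_2$ under $\pi_1$.

(c) We use the identity
$$x\ln x=\int_0^\infty\Big(\frac x{1+y}-1+\frac y{x+y}\Big)dy .$$
Since the means agree, the quantity to be bounded equals $\Lambda\int_0^\infty\Delta(y)\,dy$, where
$$\Delta(y)=\mathbb E\frac y{x_{J_0}+y}-\mathbb E\frac y{x_{J_1}+y}.$$

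We first show that $\Delta\ge0$. We have $w_j=Q(x_j)^2$ for a real polynomial $Q$ of degree $D-1$. Divide $Q(x)^2$ by $x+y$ and apply (10) to the quotient. This shows that $\Delta(y)$ is a positive multiple of
$$Q(-y)^2\sum_j\frac{(-1)^j}{x_j+y}.$$
The function $1/(\sin^2(\theta/2)+y)$ is a power series in $\cos\theta$ with positive coefficients, so its Fourier coefficients are nonnegative. Each sum $\sum_j(-1)^je^{ir\theta_j}$ equals $0$ or $6D$. Hence $\Delta\ge0$.

Since $x_0=0$ and $x_{J_1}\ge x_1$, we also have $\Delta(y)\ge c_2-y/x_1$. Therefore $\Lambda\int\Delta\ge\Lambda c_2^2x_1/2\ge c/D$. ∎

### B.2 Proof of Lemma 10

**Parameters.** Write $\rho=\rho(D)\in[1/D,1]$, and let $K=c_1ND\rho\le c_1k$ for a small constant $c_1$. For entropy, take $j_0=0$. For shape, let $j_0$ be the largest even integer not exceeding $\rho^{-1/2}$, so that $j_0+1=\Theta(\rho^{-1/2})$.

Apply Lemmas 8 and 9. If $c_1$ is small enough, then
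$$2K'\le Ne^{-D/5},\qquad\int\lambda\,d\Pi_0=\int\lambda\,d\Pi_1\le N .$$

**Forming the batches.** Run the procedure of Lemma 9, and add one honest *anchor* symbol of rate $10^4N$. Label the lists by a uniformly random injection into $[k]$. Each node receives the label of every list in which it occurs, with multiplicity.

Call a node *full* if it has at least $n$ occurrences. Select the first $m$ full nodes. From each, take $n$ random occurrences without replacement, in random order. Shuffle these $m$ batches and pass them to the estimator.

**The input is legitimate.** Let $i=0$ in the null case and $i=1$ in the planted case. A balanced secret has exactly $\beta m$ bad nodes. In the null case, call any fixed $\beta m$ nodes bad.

By Lemma 9, we can couple our collection with an honest $\Pi_i$-sample that has the same restriction. Add the same anchor to that sample. Its symbols that reach a good node inherit their labels, and the others receive distinct random labels from the rest of $[k]$. These labels form a uniform injection, independent of the honest sample.

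Let $R$ be the total rate of the honest sample, and let $p$ give probability $\lambda/R$ to each symbol of rate $\lambda$. Conditional on $p$, on $R$, and on the numbers of occurrences at the good nodes, the contents of those nodes are independent samples from $p$.

The first $g$ full good nodes are determined by these numbers alone. They are all selected, since there are only $\beta m$ bad nodes. They therefore form a valid good collection, and the other $\beta m$ batches can be attributed to the adversary.

This coupling fails only if one of the two collections has more than $k$ symbols, or if fewer than $m$ good nodes are full. Each collection has at most $5c_1k+1$ symbols on average. There are at least $1.6m$ good nodes and at most $4m$ nodes in all. By Chebyshev's inequality, the anchor alone fills any given node with probability at least $0.9995$. Markov's inequality now bounds the total failure probability by $0.05$.

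**The two cases are separated.** The mean $\bar R=\mathbb ER=\Theta(N)$ is the same in both cases. Apart from the anchor, the rates form a Poisson process on $[0,2\Lambda]$ with expected sum at most $N$. Let $f$ be as in Lemma 8(b). Since $D\le\ln^2N$, each of
$$R,\qquad\sum f(\lambda),\qquad\sum\lambda\ln\lambda$$
has variance at most $N\,\mathrm{polylog}(N)$.

For shape, define $F(v)=\bar R^{-1}\sum_{x\in[k]}f(\bar Rv_x)$. This function is symmetric and $1$-Lipschitz in $L_1$, and
$$\Big|F(p)-\bar R^{-1}\sum f(\lambda)\Big|\le|R-\bar R|/\bar R .$$
So, with probability $0.99$, $F(p)$ is within $N^{-1/3}$ of $(K/\bar R)\int f\,d\pi_i$. By Lemma 8(b), these two centers differ by $\Omega(\sqrt\rho)$.

For entropy, $H(p)=\ln R-R^{-1}\sum\lambda\ln\lambda$. With probability $0.99$, this is within $N^{-1/3}$ of the value obtained by replacing $R$ and the sum by their means. By Lemma 8(c), these two centers differ by $\Omega(\rho)$.

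Both gaps are $\Omega(1/\ln^2N)$, which is much larger than $N^{-1/3}$. The test accepts if $F(\hat p)$, or the entropy estimate, is closer to the center for $i=1$. When the constant $c$ in the lemma is small enough, it errs with probability at most $0.1+0.05+0.01$.

Finally, truncating the Poisson variables and rounding all probabilities to polynomially many bits changes this error by $o(1)$. The work outside the estimator is then polynomial in $N$. ∎
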